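# Approximation Scheme with Nearly ETH-Tight Dependence on Capacity for Euclidean Vehicle Routing with Overlapping Time Windows, Splittable Demand and No Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Capacitated Vehicle Routing Problem with Time Windows (CVRPTW) in a Euclidean space of fixed dimension $d\ge2$. As in the model of Khachay and Ogorodnikov, demand is splittable and travel takes no time. Unlike them, we let the windows be arbitrary intervals, with no restriction on their number or overlap. For $n$ customers and capacity $q$, we find a $(1+\varepsilon)$-approximate solution in time $2^{f(\varepsilon)\,q^{1-1/d}\operatorname{polylog}q}\,n^{O(1)}$. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to polylogarithmic factors for every sufficiently small $\varepsilon$. In particular, the planar problem with $q\le\log^{\alpha}n$ has an efficient polynomial time approximation scheme if $\alpha<2$. If $\alpha>2$, it has no polynomial time approximation scheme unless ETH fails. For non-splittable demand, we obtain a scheme with a larger power of $q$ in the exponent.

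**Keywords:** Capacitated vehicle routing problem · Overlapping time windows · Approximation scheme · Exponential Time Hypothesis

## 1 Introduction

In the Capacitated Vehicle Routing Problem (CVRP) [7], vehicles of capacity $q$ leave a common depot to supply $n$ customers, and the total distance travelled is to be minimized. In the CVRPTW, every customer also names an interval of time in which the delivery has to take place.

Research on Polynomial Time Approximation Schemes (PTAS) for the Euclidean versions of these problems has been guided by one question: how fast may $q$ grow with $n$? For the planar CVRPTW with $p$ windows, Khachay and Ogorodnikov [17] reach the range $\max\{p,q\}\le2^{\log^\delta n}$, where $\delta$ depends on the accuracy. They assume, as a simplification, that distinct windows are disjoint. The windows then just sort the customers into ordered classes. When customers choose their own intervals, a solution must also decide in which part of its window each customer is served.

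**Our Contribution.** We answer this question for arbitrary windows, up to polylogarithmic factors in $q$ and assuming ETH. We keep the other features of the model of [17]: one depot, an unbounded fleet, splittable demand, and no travel times. For every fixed $d\ge2$ we prove the following.

- A $(1+\varepsilon)$-approximate solution can be found deterministically in time $2^{f(\varepsilon)q^{1-1/d}\log^{c}q}\,n^{O(1)}$, where $c$ depends only on $d$ (Theorems 1 and 2).
- For some constants $\varepsilon_0>0$ and $c'$, finding a $(1+\varepsilon_0)$-approximate solution is NP-hard, even for unit demand. Under ETH it cannot be done in time $2^{O(q^{1-1/d}/\log^{c'}q)}\,n^{O(1)}$ (Theorem 3).
- Hence, under ETH, the threshold for the existence of a PTAS lies at $q=(\log n)^{d/(d-1)\pm o(1)}$ (Corollary 2). Below it our scheme is an Efficient PTAS (EPTAS), meaning that the power of $n$ does not depend on $\varepsilon$.

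Thus, under ETH, disjointness is essential for the wider capacity range of [17]. That paper also asks about higher dimensions and non-splittable demand. Our scheme works in every fixed dimension, and a variant of it is an EPTAS for non-splittable demand when $q$ is at most a small power of $\log n$ (Corollary 1).

Section 2 reviews earlier results, Sect. 3 defines the problem, and Sect. 4 outlines the scheme. Section 5 contains two known reductions. The scheme and its accuracy are treated in Sect. 6, and the upper and lower bounds on the running time in Sect. 7. Open questions are collected in Sect. 8.

## 2 Related Work

For the planar CVRP, a PTAS was given by Haimovich and Rinnooy Kan [12] for $q=o(\log\log n)$ and by Asano et al. [3] for $q=O(\log n/\log\log n)$. Das and Mathieu [8] built a quasi-polynomial time scheme (QPTAS) for all $q$ on the dissection of Arora [2]. Adamaszek et al. [1] used it to obtain a PTAS for $q\le2^{\log^\delta n}$. Jayaprakash and Salavatipour [14] gave a faster QPTAS, which extends to doubling metrics, and Sitters [20] reached time $n^{f(\varepsilon)\log\log n}$ in the plane. These results do not involve time windows.

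Song et al. [21] gave a QPTAS for a planar unit-demand problem with time windows. For disjoint windows, polynomial time schemes were obtained in [15] for $\max\{p,q\}=o(\log\log n)$, in [16] for $p^3q^4=O(\log n)$, and in [17], which uses [21] as a subroutine. We know of no earlier PTAS for arbitrary windows. By Theorem 3, under ETH there is not even a QPTAS when both the windows and the capacity are arbitrary.

Overlapping intervals are known to cause hardness in non-geometric problems. Nonner and Souza [18] proved that joint replenishment with deadlines is APX-hard with three demands per retailer. See [5] for intervals of equal length and [11] for paging with time windows. Our encoding of a graph edge by three intervals comes from this line of work. What we add is a Euclidean realization whose size matches our algorithm.

The algorithm also borrows several ideas. Replacing individual capacities by the total loads of a constant number of route types is due to Sitters [20] for the CVRP. To synchronize such types in time we use the linear grouping of [10], which was applied to partial tours in [14]. Our hubs play the role of the portals of [2, 22]. Our escorts are a fractional relative of the sampled extra tours of [14]. The use of flows for vehicles moving over time goes back to the offline $k$-server problem [6].

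## 3 Problem Statement

Fix $d\ge2$. An instance consists of

- customers $x_1,\dots,x_n\in\mathbb Q^d$, not necessarily at distinct points, and a depot $y\in\mathbb Q^d$;
- a positive integer demand $D_i$ and a time window $T_i=[a_i,b_i]$ for each customer;
- an integer capacity $q\ge2$.

A *route* is a cycle $y,x_{i_1},\dots,x_{i_s},y$ together with positive integer amounts delivered to its customers. It is *feasible* if the amounts sum to at most $q$ and there are service times

$$t_1\le t_2\le\dots\le t_s,\qquad t_l\in T_{i_l}.\tag{1}$$

Its cost is its Euclidean length. We seek a collection of feasible routes of minimum total cost, denoted by OPT, that delivers exactly $D_i$ units to each $x_i$. Identical routes may be listed once, with a multiplicity. In the *non-splittable* variant, $D_i\le q$ and each customer is served by a single route.

If distinct windows are disjoint, (1) is exactly the order constraint of [17]. Deleting a visit from a feasible route keeps it feasible and does not increase its cost. In particular, repeated visits of one route to one customer can be merged.

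Running times count arithmetic operations and distance evaluations. Constants in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$ and $d$. We write $\tilde O(F)$ for $O_\varepsilon(F\log^cq)$, where $c$ depends only on $d$, and put

$$Q=q^{1-1/d}.$$

## 4 Main Idea

**Preprocessing and Rounding.** We reduce the problem to instances with $O_\varepsilon(q^{O(d)})$ unit demands. These lie on a grid of spacing about $1/q$, at distance about 1 from the depot.

**Convoys.** We arrange a near-optimal solution into a constant number of convoys. The vehicles of a convoy stay close together at all times, so they can exchange tasks cheaply. Only the total load of a convoy then matters, and its vehicles can be treated as a divisible mass.

**Decomposition and Batching.** We dissect space into nested cells. A small stock of spare vehicles lets the traffic through a cell move in batches. Up to logarithmic factors, a cell of side $s$ can be handled in two ways. A permanent stock reduces the total number of batches to $1/s$. Alternatively, after every $(qs)^{d-1}$ batches we can afford to visit all grid points of the cell. This serves the customers whose windows contain the current time, and so separates the past from the future. The smaller of the two numbers never exceeds $Q$.

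**Dynamic Programming.** A subproblem is a cell together with an interval of time, and its boundary is described by $\tilde O(Q)$ bits. Subproblems are split either in space or in time.

## 5 Preliminaries

We assume that $1/\varepsilon\ge24$ is an integer and aim at the ratio $1+O(\varepsilon)$, which suffices after rescaling $\varepsilon$. We place the depot at the origin, write $r(x)=\|x\|$, and discard the customers with $r(x)=0$.

The first lemma follows [1] and [17, Lemma 4]. The second is the ring decomposition of [1] in the form given in [20]. We include proofs to show that arbitrary windows do no harm.

**Lemma 1.** *If $D_i\ge nq$, some optimal solution contains the route $y,x_i,y$ with load $q$.*

*Proof.* In an optimal solution, join each route to the customers it serves. If this bipartite graph has a cycle, alternately increase and decrease the amounts along it until one of them vanishes. Loads and delivered totals are preserved, and no visit is added. So we may assume that the graph is a forest. Then at most $n-1$ routes serve more than one customer. The routes serving only $x_i$ therefore carry at least $q$ units, and they can be repacked so that one is full. ∎

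Removing such routes, we may assume that all $D_i<nq$. We replace each customer by $D_i$ *items* of size 1 with the same location and window. In the non-splittable variant, each customer becomes one item of size $D_i$. Everything up to the end of Sect. 6.2 applies to both variants.

Put $R=2^{1/\varepsilon}$. For $\xi\in[0,1)$ and $j\in\mathbb Z$, the $j$-th *ring* is the subinstance of the items with $R^{j+\xi}\le r<R^{j+1+\xi}$.

**Lemma 2.** *For some $\xi$, the optima of the rings sum to at most $(1+4\varepsilon)\mathrm{OPT}$.*

*Proof.* Choose $\xi$ uniformly at random. Let $u,v$ be adjacent items of an optimal route, with $r(u)\le r(v)$. They fall into different rings with probability at most
$$\varepsilon\log_2\frac{r(v)}{r(u)}\le\frac{2\varepsilon\|u-v\|}{r(u)}.$$
In that case we break the route between them and connect both to the depot. This adds $r(u)+r(v)-\|u-v\|\le2r(u)$ to the cost. Summing the expected increases proves the claim. ∎

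## 6 Approximation Scheme

### 6.1 Instance Preprocessing

There are at most $n+1$ different partitions into rings, and we try all of them. Consider one ring, with $N$ items, scaled so that $1\le r<R$. It needs at least $N/q$ routes, so its optimum is at least $2N/q$.

Move every item to the nearest point of the grid $h\mathbb Z^d$, where $h=\varepsilon/(dq)$. This changes the cost of any solution by at most $2N\varepsilon/q\le\varepsilon\,\mathrm{OPT}$. From now on OPT refers to the current instance. With $\rho=R+1$, we have

$$\tfrac12\le r\le\rho\ \text{ for all items},\qquad\text{every route costs at least }1,\qquad \mathrm{OPT}\ge N/q.\tag{2}$$

Let $\sigma=O_\varepsilon(q^d)$ be the number of grid points of norm at most $\rho$.

### 6.2 Rounding

Put $P=4\sigma\rho q^2/\varepsilon$. Sort the $2N$ window endpoints with multiplicities. Call the first, the last, and every $\lceil2N/P\rceil$-th of them *breakpoints*. There are at most $P+2$ breakpoints, and at most $2N/P$ endpoints lie strictly between two consecutive ones. In the *widened* instance, each window is replaced by the smallest interval that contains it and has breakpoints as its ends. Widening does not increase the optimum.

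**Lemma 3.** *A solution of the widened instance can be turned, in polynomial time, into a solution for the original windows at additional cost at most $\varepsilon\,\mathrm{OPT}$.*

*Proof.* Let $\tau'(v)$ be the service time of item $v$ in the given solution, and let $\tau(v)$ be the nearest point of its original window. A *link* is a pair $(u,v)$ of consecutive items of a route, with *tail* $u$ and *head* $v$.

We claim that, for every $t$, at most $\Delta=\lfloor2N/P\rfloor$ links satisfy $\tau(v)\le t<\tau(u)$. If there is such a link, then $\theta\le t<\theta'$ for two consecutive breakpoints $\theta,\theta'$. There are two cases.

- If $\tau'(u)\le t$, then $\tau(u)>t$ is the left endpoint of the window of $u$, and it was rounded down to at most $t$. Hence it lies in $(\theta,\theta')$.
- Otherwise $\tau(v)\le t<\tau'(u)\le\tau'(v)$. Then $\tau(v)$ is the right endpoint of the window of $v$, and it was rounded up beyond $t$. Hence it lies in $(\theta,\theta')$.

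Each endpoint accounts for at most one link, which proves the claim.

Label a link by the location of its head and by the total size of the items that precede the head on its route. For each label, sort the tails and the heads separately by $\tau$, and link the $i$-th tail to the $(i+\Delta)$-th head. By the claim, $\tau$ does not decrease along a new link. Connect the unmatched tails and heads, at most $\Delta$ of each, to the depot.

Every matched tail keeps the length of its link. Along each new link, the old cumulative load grows by exactly the size of the head. So no cycles arise and the capacity is respected. The additional cost is at most $\sigma q\cdot2\rho\Delta\le\varepsilon N/q$. ∎

**Lemma 4.** *From the widened instance one can construct an instance with $O_\varepsilon(q^{3d+7})$ items, called the kernel, that satisfies (2). A $(1+O(\varepsilon))$-approximate solution of the kernel yields a $(1+O(\varepsilon))$-approximate solution of the widened instance. Both steps take polynomial time.*

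*Proof.* The *type* of an item consists of its location, size and widened window. There are at most $Y=\sigma q(P+2)^2$ types. Put $\Lambda=\lfloor\varepsilon N/(\rho q^2Y)\rfloor$. If $\Lambda=0$, the instance itself is small enough. Otherwise the kernel gets $\lfloor N_j/\Lambda\rfloor$ of the $N_j$ items of type $j$. In total it has at most $2\rho q^2Y/\varepsilon=O_\varepsilon(q^{3d+7})$ items.

Consider the linear program that covers each type $j$ exactly $N_j/\Lambda$ times by fractional multiples of feasible routes. Its value is at most $\mathrm{OPT}/\Lambda$. A basic optimal solution uses at most $Y$ routes, each of cost at most $2\rho q$. Rounding it up and deleting surplus items shows that the optimum of the kernel is at most $\mathrm{OPT}/\Lambda+2\rho qY$.

Given a solution of the kernel, take $\Lambda$ copies of it and serve the remaining items, fewer than $\Lambda Y$, by individual routes. Both additive losses are $O(\rho qY\Lambda)=O(\varepsilon N/q)$. ∎

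For the rest of Sect. 6 we work with a kernel that has $N$ items of size 1. Thus $\log N=O_\varepsilon(\log q)$.

We make time discrete. Replace the endpoints by their ranks in $\{1,\dots,2N\}$, with equal endpoints receiving equal ranks. Then replace each window $[a,b]$ by the set of *ticks* $\{aN,\dots,bN+N-1\}$. All windows now lie strictly between $0$ and $H=(2N+1)N$.

The feasible routes do not change. Indeed, service ticks $t$ give service times $\lfloor t/N\rfloor$. Conversely, take a solution with its earliest service times, which are integers, and number its items $0,\dots,N-1$ route by route, in order of service. If item $j$ has service time $t$, serve it at tick $tN+j$. This also shows that *all service ticks may be taken distinct*. The passage from tick $t-1$ to tick $t$ is called *step* $t$.

### 6.3 Convoys

Put $K=\rho/\varepsilon^2+1$. A *guide* is a map $g$ from $\{1,\dots,H-1\}$ to item locations that changes its value at most $K$ times. A *vehicle* is a map $\pi$ on $\{0,\dots,H\}$ with $\pi(0)=\pi(H)=y$ whose other values are item locations. Its length is $\sum_t\|\pi(t)-\pi(t-1)\|$, which is at least 1.

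A *convoy* consists of a guide $g$, some number $M$ of vehicles, and a set of at most $qM$ items, such that

- $\|\pi(t)-g(t)\|\le2\varepsilon$ for each of its vehicles $\pi$ and all $0<t<H$;
- each of its items is visited by one of its vehicles at a tick of the item's window.

**Lemma 5.** *The items can be partitioned among at most $\kappa=O_\varepsilon(1)$ convoys whose vehicles have total length $W\le(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof.* Take an optimal solution with distinct service ticks. Greedily split each route into maximal runs of items that form a path of length at most $\rho/\varepsilon$, and make each run a route. A split costs at most $2\rho$, so the cost grows by a factor of at most $1+2\varepsilon$. In the same way, divide each new route into at most $K$ *legs* of length at most $\varepsilon$.

Partition space into cubes of diameter $\varepsilon/K$. The *signature* of a route records, for each leg, the cube containing its first item and the integer $\lfloor\ell K/(\varepsilon q)\rfloor$, where $\ell$ is the number of items of the leg. There are $O_\varepsilon(1)$ signatures.

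Put $G=2K\rho/\varepsilon$ and $m_0=3\rho K^3G^K/\varepsilon$. Fix a signature with $k$ legs. Set aside fewer than $m_0$ of its routes so that the number $m$ of remaining routes is a multiple of $m_0$.

For each $j<k$, sort the $m$ routes by the tick at which leg $j$ ends, and divide them into $G$ consecutive groups of equal size. Let $\theta_{j,i}$ be the last such tick in group $i$. The $(j+1)$-th legs of group $i+1$ all start after $\theta_{j,i}$. Delete the links from leg $j$ to leg $j+1$. Instead, link the $j$-th legs of group $i$ bijectively to the $(j+1)$-th legs of group $i+1$, and connect the loose ends to the depot. Call the resulting routes *chains*.

A new link is at most $\varepsilon/K$ longer than the old link with the same tail. So the cost grows by at most $\varepsilon m+2K\rho m/G=2\varepsilon m$. Comparing a chain leg by leg with a fixed route of the signature shows that it has at most $(1+\varepsilon)q$ items. Its length is at most $3K\rho$.

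Turn each chain into a vehicle. If its $j$-th link starts in group $i$, the vehicle passes from leg $j$ to leg $j+1$ at step $\theta_{j,i}+1$. While on a leg, it stands at the first item of that leg whose service tick has not passed, or at the last item if there is none.

Put two chains into the same convoy if they have the same first leg index, the same last leg index, and the same groups at all links. This gives at most $K^2G^K$ convoys. Within a convoy, all vehicles change legs simultaneously. During leg $j$, the guide stands at the first item of leg $j$ of the fixed route. It is then within $\varepsilon+\varepsilon/K\le2\varepsilon$ of every vehicle.

To a convoy with $M$ vehicles we add $\lceil\varepsilon M\rceil$ copies of its shortest vehicle, which restores the bound on the number of items. The copies cost at most $\varepsilon$ times the length of the convoy, plus $3K\rho$. If $m>0$, the latter terms sum to at most $\varepsilon m_0\le\varepsilon m$.

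Each route set aside becomes a convoy with one vehicle, guided by the first items of its own legs. Finally, by (2), the sum of $m$ over all signatures is at most $(1+2\varepsilon)\mathrm{OPT}$. ∎

We fix these convoys for the analysis. Their indices $c$ are called *colors*, and their guides are denoted by $g_c$. There are at most $W$ vehicles.

### 6.4 Instance Decomposition

Put $L=\lfloor\log_2q\rfloor$ and choose a shift in $\{0,\dots,2^L-1\}^d$. For $0\le i\le L$, partition the grid into cubic *cells* of level $i$, with $2^i$ points per side, aligned with the shift. Cells of level 0 are *leaves*. Cells of level $L$ are *top cells*, and they have diameter at most $\varepsilon$.

We keep the $O_\varepsilon(1)$ top cells that contain a point of norm at most $\rho$, and make them the children of a *root* cell of level $L+1$. For a cell $C$ of level $i$, let $s(C)=2^ih$. Call $C$ *small* if $s(C)\le hq^{1/d}=\varepsilon/(dQ)$, and *large* otherwise. The root is large.

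Let $\lambda$ be the least integer with $2^\lambda\ge32d(L+1)/\varepsilon$. A cell of level $i$ has one *hub* for each of its subcells of level $\max\{i-\lambda,0\}$, located at a fixed point of that subcell. Hubs of different cells are different objects, even if their locations coincide. The root has an additional *depot hub* at $y$. Each cell has $\tilde O(1)$ hubs, and we identify a leaf with its only hub.

The *arcs of a non-leaf cell $C$* join, in both directions, each hub of $C$ to the other hubs of $C$ and to the hubs of its children. They have Euclidean length $O_\varepsilon(s(C))$.

To *climb* from a hub is to pass to that hub of the parent cell whose subcell contains it. The *canonical path* between hubs of cells $C'$ and $C''$ is obtained by climbing from both ends to the lowest common ancestor of $C'$ and $C''$, and joining the two hubs reached by an arc if they differ. It uses at most three arcs of any cell.

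A vehicle occupies the depot hub at ticks $0$ and $H$, and a leaf at all other ticks. We route its moves along canonical paths. A move *involves* a cell if it uses one of the cell's arcs. Let $I(C)$ be the number of vehicle moves that involve $C$, and put $S=\sum_Cs(C)I(C)$.

**Lemma 6.** *For some shift, $S\le4\sqrt d\,(L+1)W$, and the canonical paths of all vehicle moves have total length at most $(1+\varepsilon)W$.*

*Proof.* Choose the shift at random. A move between leaves $u$ and $v$ involves at most two cells of level $i+1$, and does so only if $u$ and $v$ lie in different cells of level $i$. This has probability at most $\sqrt d\,\|u-v\|/(2^ih)$. So the move contributes at most $4\sqrt d\,(L+1)\|u-v\|$ to the expectation of $S$. A move to or from the depot involves one cell per level. It contributes at most $4\varepsilon/d$, which is less than its length. This proves the first claim.

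A climbing arc into level $j$ has length at most $\sqrt d\,2^{j-\lambda}h$. Hence a climb to a hub of $C$ has length at most $2\sqrt d\,2^{-\lambda}s(C)$. A move whose highest involved cell is $C$ is thus lengthened by at most $8\sqrt d\,2^{-\lambda}s(C)$. The total increase is at most $8\sqrt d\,2^{-\lambda}S\le\varepsilon W$. ∎

Fix such a shift. At a tick $0<t<H$, a hub other than the depot hub is *open* for color $c$ if the top cell containing its location has a point within $2\varepsilon$ of $g_c(t)$. At ticks $0$ and $H$, the depot hub is open. In all other cases a hub is *closed*. Two hubs that are open for the same color at the same tick are at distance at most $6\varepsilon$.

We now relax the problem. The time line of a *plan* is a sequence of *moments*, obtained from $0,1,\dots,H$ by repeating some ticks. At each moment, a fixed total mass $m_c\ge0$ of color $c$ is distributed over the hubs open for $c$. The mass on a hub is its *stock*. Between moments, mass may be moved between hubs, at a cost of mass times distance. In addition, a plan colors the items so that

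- for each item of color $c$, its leaf has stock at least 1 of color $c$ at some moment of its window;
- at most $q\lfloor m_c\rfloor$ items have color $c$.

This definition and the next lemma apply to any choice of guides and shift.

**Lemma 7.** *A plan of cost $V$ can be turned into a feasible solution of cost at most $(1+24\varepsilon)V$, in time polynomial in the size and the total mass of the plan.*

*Proof.* Consider a color $c$ with at least one item. Form a layered network with one layer of open hubs per moment, and with Euclidean costs between consecutive layers. The plan gives a flow in this network. Impose the lower bound $\lfloor m_c\rfloor$ on its value, and the lower bound 1 on each node at which an item is served. These bounds are integers, so there is an integral flow of no greater cost. It decomposes into $M\ge\lfloor m_c\rfloor$ paths, which we call *lanes*. Each lane passes within $6\varepsilon$ of an item, so its length is at least $2(\frac12-6\varepsilon)\ge\frac12$.

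Attach each item of color $c$ to a lane that passes through its leaf at its service moment, and number these items chronologically. Put one driver on each lane. An item is served by the driver who is on its lane when its turn comes.

If some driver serves more than $q$ items, another serves fewer than $q$. Let these two exchange their remaining itineraries just before item $j$. As $j$ decreases from beyond the last item to 1, the load of the first driver passes from its own value to that of the second, changing by at most 1 each time. Choose $j$ so that this load is exactly $q$.

Each exchange increases the number of drivers with load exactly $q$. So after at most $M$ exchanges no load exceeds $q$. An exchange adds at most two lane changes, each of length at most $6\varepsilon$. The total increase of $12\varepsilon M$ is at most $24\varepsilon$ times the length of the lanes. Shortcutting the itineraries gives feasible routes. ∎

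### 6.5 Batching

The next lemma is the core of the scheme. It refers to *cuts*, which are pairs $(C,t)$ of a small non-leaf cell and a tick $0<t<H$. If $z$ is the total stock, at tick $t$, on the hubs of the proper descendants of $C$, the *price* of the cut is

$$s(C)\left(\sqrt d\,z+2\kappa\,(Q+2\sqrt d)\right).\tag{3}$$

**Lemma 8.** *There are integers $1/\eta=\tilde O(1)$ and $B=\tilde O(Q)$, depending only on $\varepsilon,d,q$, a plan without repeated ticks, and a set of cuts with the following properties.*

1. *Mass moves only along arcs. All stocks and flows are multiples of $\eta$ and are bounded by $O_\varepsilon(N^3)$.*
2. *If a non-leaf cell $C$ has no cut at a tick in $(a,b)$, its arcs carry flow in at most $2B$ steps of $(a,b]$.*
3. *The cost of the plan plus the prices of all cuts is at most $(1+4\varepsilon)W$.*

*Proof.* Regard each vehicle as a unit mass of its color, and color the items by their convoys. By Lemma 6, this is a plan of cost at most $(1+\varepsilon)W$. We first add spare mass, then form batches, and finally choose the cuts. All added mass travels along canonical paths.

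Steps $1$ and $H$, and the steps at which some guide changes, are *special*. There are at most $\kappa K+2$ of them. The other steps are *ordinary*, and they do not change the sets of open hubs. The *parking hub* of color $c$ is the depot hub at ticks $0$ and $H$. At any other tick $t$, it is the root hub whose subcell contains $g_c(t)$. It is always open for $c$.

*Escorts.* Number the hubs within each cell. For each vehicle $\pi$, each color $c$ (not only that of $\pi$), each level $i\ge1$ of small cells, and each hub number $j$ of that level, add an *escort* of mass $\eta$ and color $c$. At a tick $0<t<H$, it stands on hub $j$ of the level-$i$ cell containing $\pi(t)$, provided that this hub is open for $c$. In all other cases it stands on the parking hub. The escorts of one vehicle have total mass at most $\mu=\eta\kappa L2^{\lambda d}$.

At an ordinary step, an escort uses only arcs of cells involved in the move of its vehicle. This is clear if it passes between two cells of level $i$. If it enters or leaves the parking hub, then its vehicle changes top cells, and so involves all ancestors of both its leaves. At a special step, an escort travels $O_\varepsilon(1)$. Hence the escorts cost $O_\varepsilon(\mu(S+W))$. By Lemma 6, we can choose $1/\eta=\tilde O(1)$ so that $\mu\le1$ and this cost is at most $\varepsilon W$.

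For an ordinary step $t$, let $\varphi_C(t)$ be the total flow of all colors on the arcs of $C$. Since $\mu\le1$,

$$\sum_{t\text{ ordinary}}\varphi_C(t)\le6I(C).\tag{4}$$

*Reserves.* For a large cell $C$, put $\beta_C=\eta\lfloor6I(C)/(\eta B)\rfloor$. For each color and each hub of $C$ other than the depot hub, add a *reserve* of mass $\beta_C$. It stands on this hub while the hub is open, and on the parking hub otherwise. Reserves move only at special steps, so (4) is not affected. Since $s(C)>\varepsilon/(dQ)$, their total mass and total cost are at most

$$\tilde O(1)\sum_{C\text{ large}}\frac{I(C)}B=\tilde O\!\left(\frac{QS}B\right).$$

This is at most $\varepsilon W$ for a sufficiently large $B=\tilde O(Q)$. We also require $B\ge2(\kappa K+2)$.

*Periods.* Let $k_C(t)$ be the number of vehicles in a non-leaf cell $C$ at tick $t$. Define

$$\theta_C(t)=\beta_C\ \text{ if $C$ is large},\qquad\theta_C(t)=\tfrac12\eta\,k_C(t)\ \text{ if $C$ is small}.$$

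We *mark* some steps for $C$, starting with step 1. After a marked step $t_1<H$, mark the first step $t_2>t_1$ that is special or satisfies $\sum_{t_1<t\le t_2}\varphi_C(t)>\theta_C(t_1)$. Call $(t_1,t_2]$ a *period*, and call it *full* if $t_2$ is ordinary. The steps strictly between $t_1$ and $t_2$ carry total flow at most $\theta_C(t_1)$ on the arcs of $C$.

We claim that

> (∗) at each tick $t_1\le t<t_2$, each hub of $C$ that is open for $c$ has stock at least $\theta_C(t_1)$ of color $c$.

For large $C$, the reserve provides this stock. Let $C$ be small. A vehicle that enters or leaves $C$ sends a unit of flow through an arc of $C$. Hence $k_C(t)\ge k_C(t_1)-\theta_C(t_1)\ge k_C(t_1)/2$, and the escorts provide $\eta k_C(t)\ge\theta_C(t_1)$.

*Batches.* For each non-leaf cell $C$ and each of its periods, reschedule the flow that the arcs of $C$ carry at the steps strictly between $t_1$ and $t_2$. Flow that leaves a hub of a child is postponed to step $t_2$. Flow that leaves a hub of $C$ is advanced to step $t_1$. The cost does not change.

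We check that the result is a plan. The change affects only the stocks at ticks $t_1,\dots,t_2-1$, during which the open hubs stay the same. A canonical path stays within the top cells of its two ends. Hence both ends of every rescheduled arc are open for the color concerned, and no mass appears on a closed hub.

In both kinds of rescheduling, the hub that loses stock is a hub of $C$, and its total loss is at most $\theta_C(t_1)$. The changes made for different cells add up, and a hub loses stock only through its own cell. By (∗), all stocks remain nonnegative. Leaves lose nothing, so the coloring of the items remains valid.

The total mass is $O(W)=O_\varepsilon(N)$, and $H=O(N^2)$. This proves property 1.

*Cuts.* A full period of a large cell carries flow at least $\beta_C+\eta>6I(C)/B$. By (4), there are at most $B$ such periods. So a large cell has at most $2B$ marked steps altogether.

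For a small cell $C$, divide its periods into blocks of $B$ consecutive ones, ignoring an incomplete last block. Each block has at least $B/2$ full periods. Among them choose the period $(t_1,t_2]$ with the least value $k=k_C(t_1)$, and create the cut $(C,t_1)$. Any $2B-1$ consecutive periods include a block. So an interval $(a,b)$ without cuts contains at most $2B-2$ marked steps, and property 2 follows.

It remains to bound the price of this cut. Before rescheduling, the proper descendants of $C$ hold only the $k$ vehicles and some of their escorts, so $z\le2k$. Only the rescheduling for $C$ itself can change $z$, and it adds at most $\theta_C(t_1)\le k$. The price is therefore $O_\varepsilon(s(C)\,Q\,(k+1))$.

The flow of each full period of the block is a multiple of $\eta$ that exceeds $\eta k/2$. It is thus at least $\eta(k+1)/3$, and the full periods of the block carry at least $B\eta(k+1)/6$ in total. Summing over blocks and cells and using (4), the total price is $O_\varepsilon(QS/(\eta B))$. This is at most $\varepsilon W$ for a sufficiently large $B=\tilde O(Q)$, which proves property 3. ∎

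### 6.6 Dynamic Programming

The algorithm tries all shifts and all families of at most $\kappa$ guides, and runs the following dynamic program for each choice. Stocks and flows range over the values allowed by property 1 of Lemma 8. A *state* consists of

- a cell $C$ and two ticks $a<b$;
- the *boundary flows* of each color, that is, the flows on the arcs between the hubs of $C$ and those of its parent at the steps of $(a,b]$, which may be nonzero in at most $2B$ steps;
- the stocks of each color on the hubs of $C$ at ticks $a$ and $b$;
- for each color $c$, the total mass $m_c(a)$ on the hubs of $C$ and of its descendants at tick $a$;
- for each color $c$, an integer $\ell_c\in[0,N]$.

These data determine the corresponding total $m_c(t)$ at every tick $t\in[a,b]$. The state *owns* the items located in $C$ whose windows are contained in $(a,b)$. Color $c$ is *available* for an owned item if $m_c(t)\ge1$ at some tick $t$ of its window.

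The *value* of a state is the least number offered by the following rules, or $\infty$ if none applies.

**Leaf.** If $C$ is a leaf, its stocks are the numbers $m_c(t)$. They must be nonnegative, vanish when the leaf is closed, and agree with the state. It must also be possible to give each owned item an available color so that each color $c$ is used $\ell_c$ times. If so, the rule offers 0.

**Split in space.** If $C$ is not a leaf, choose flows on its arcs in at most $2B$ steps of $(a,b]$. For each child, choose a state on $[a,b]$ whose boundary flows are given by this choice. We require the following for each color.

- The children's numbers $\ell_c$ sum to that of $C$.
- Their initial totals, together with the initial stocks on the hubs of $C$, sum to $m_c(a)$.
- The stocks on the hubs of $C$, which are now determined at all ticks, are nonnegative, vanish on closed hubs, and end at the prescribed values.

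The rule offers the cost of the chosen flows plus the values of the children's states.

**Split in time.** If $C$ is small and not a leaf, choose a tick $t\in(a,b)$ and states of $C$ on $[a,t]$ and $[t,b]$, with numbers $\ell'_c$ and $\ell''_c$. They inherit the boundary flows, the totals, and the hub stocks at $a$ and $b$. They must prescribe the same hub stocks at $t$. It must be possible to give an available color to each owned item whose window contains $t$, so that each color $c$ is used $\ell_c-\ell'_c-\ell''_c$ times. The rule offers the two values plus the price (3), where $z$ is $\sum_cm_c(t)$ minus the total stock on the hubs of $C$ at $t$.

Both coloring conditions are bipartite matching problems. A *final state* is a state of the root on $[0,H]$ that has all mass on the depot hub at ticks $0$ and $H$, and satisfies $\ell_c\le q\lfloor m_c(0)\rfloor$ for all $c$.

**Lemma 9.** *From a final state of finite value $V$ one can construct a plan of cost at most $V$. For the guides of Lemma 5 and the shift of Lemma 6, some final state has value at most $(1+4\varepsilon)W$.*

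*Proof.* A *realization* of a state is a fragment of a plan, on the hubs of $C$ and its descendants and on the ticks $a,\dots,b$, with these properties:

- it receives and emits the boundary flows, free of charge, when passing from one tick to the next;
- it has the prescribed totals, and the prescribed hub stocks at its first and last moments;
- it serves all owned items, $\ell_c$ of them with color $c$.

We show by induction that a state of value $V$ has a realization of cost at most $V$. For a leaf this is immediate. For a split in space, we put the children's realizations on a common time line by repeating moments, and add the chosen flows.

Consider a split in time at $t$. The end of the first realization and the start of the second have the same totals and agree on the hubs of $C$. Within tick $t$, we can move from one distribution to the other at cost at most $\sqrt d\,s(C)z$.

For each color $c$, let $t^-$ be the last tick in $[a,t]$ and $t^+$ the first tick in $[t,b]$ at which $m_c\ge1$, if they exist. At such a tick some hub of $C$ or of a descendant is open for $c$. Then all of them are open, because $C$ lies within one top cell.

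We insert new moments at each of these two ticks. In them, a unit of mass of color $c$ is gathered at a corner of $C$, carried through all leaves of $C$ along a Hamiltonian path of the grid, and returned to where it came from. As $C$ is small, this costs at most

$$h\,(s(C)/h)^d+2\sqrt d\,s(C)\le s(C)\,(Q+2\sqrt d).$$

If the window of an item contains $t$ and color $c$ is available for it, then this window, being an interval, contains $t^-$ or $t^+$. So all owned items whose windows contain $t$ are served with their chosen colors. Every other owned item is owned by exactly one of the two smaller states. The total additional cost is at most (3). This completes the induction, and a realization of a final state is a plan.

For the second claim, take the plan of Lemma 8 and read the states off it, starting from the root. At a non-leaf cell $C$ with interval $[a,b]$, split in time at a cut in $(a,b)$ if there is one, and split in space otherwise.

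By property 2, the flows of each split in space occupy at most $2B$ steps. Hence so do all boundary flows passed down. The color of each item is available for it, since $m_c(t)$ is at least the stock on its leaf. Each flow is paid for once, and each cut at most once. Property 3 gives the bound. ∎

The algorithm takes the final state of least value over all guides and shifts, and applies Lemma 7 to the resulting plan. Together with Lemmas 1–5, this gives the accuracy bound.

**Theorem 1.** *For every fixed $d\ge2$ and every $\varepsilon\in(0,1)$, the scheme, run with a suitably rescaled accuracy, finds a $(1+\varepsilon)$-approximate solution of the CVRPTW in $\mathbb R^d$ with arbitrary time windows, splittable demand and no travel times.*

## 7 Time Complexity Bounds

### 7.1 Upper Bound

The reductions of Sects. 5, 6.1 and 6.2 take time $O_\varepsilon(q^{O(d)})\,n^{O(1)}$ and produce $O(n^2)$ kernels.

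In a kernel, each tick, cell, stock and flow value can be written with $O_\varepsilon(\log q)$ bits. So can the shift and the guides. A cell has $O_\varepsilon(1)$ children and $\tilde O(1)$ hubs and arcs. Therefore a state, and also a choice within a rule, is described by $\tilde O(B)=\tilde O(Q)$ bits. Each choice is checked in time polynomial in $N$ and $q$ for fixed $\varepsilon$. A derivation of a final state contains at most $2H$ states per cell, so the resulting plan has polynomial size. We obtain the following.

**Theorem 2.** *The scheme of Theorem 1 is deterministic and runs in time*
$$2^{\tilde O(q^{1-1/d})}\cdot n^{O(1)},$$
*where the power of $n$ does not depend on $\varepsilon$.*

For non-splittable demand, the kernel of Lemma 4 can be solved exactly by trying all orders of its items and all divisions into routes.

**Corollary 1.** *For fixed $d$, arbitrary time windows, non-splittable demand and no travel times, a $(1+\varepsilon)$-approximate solution can be found in time $2^{\tilde O(q^{3d+7})}n^{O(1)}$. This is an EPTAS for $q\le\log^\alpha n$ whenever $\alpha<1/(3d+7)$.*

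### 7.2 Lower Bound

We use two known facts. First, ETH implies that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$ [13].

Second, the quasi-linear PCP theorem [4, 9], followed by the linear-size reductions of [19], gives constants $\gamma\in(0,1)$ and $c_0$ and a polynomial time reduction of the following kind. It maps a formula with $M$ clauses to an integer $k$ and a graph without isolated vertices that has $m=O(M\log^{c_0}M)$ edges. The size $\mathrm{vc}$ of a minimum vertex cover satisfies

$$\mathrm{vc}\le k\ \text{ if the formula is satisfiable},\qquad\mathrm{vc}\ge k+\gamma m\ \text{ otherwise}.\tag{5}$$

**Lemma 10.** *Fix $d\ge2$ and $\mu\in(0,\frac14]$. From a graph with $m\ge1$ edges and no isolated vertices, one can construct in polynomial time a unit-demand instance in $\mathbb R^d$ with $q=n=\Theta(m^{d/(d-1)})$ and*

$$10m+\mathrm{vc}-\mu m\ \le\ \mathrm{OPT}\ \le\ 10m+\mathrm{vc}+4\mu m+3.$$

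*Proof.* Let the vertices be $1,\dots,\nu$, where $\nu\le2m$. Let $g$ be the least integer with $g\ge1/\mu$ and $g^{d-1}\ge m(\sqrt d/\mu)^d$. In the nonnegative orthant, take a cubic grid with a corner at the origin, spacing $1/g$, and $\lceil(mg)^{1/d}\rceil$ points per side. Its diameter is at most $\sqrt d\,(mg)^{1/d}/g\le\mu$.

From a Hamiltonian path of this grid, cut $m$ disjoint *strings* of $g$ consecutive points, one for each edge. At every point of the string of an edge $\{u,v\}$, where $u<v$, place three customers with windows

$$[0,u],\qquad[u,v],\qquad[v,\nu+1].$$

At the point $o=(-\frac12,0,\dots,0)$, place $\nu+3$ customers with the one-point windows $-\frac12,\frac12,\dots,\nu+\frac32$. The depot is $(-\frac12-4m,0,\dots,0)$. Put $q=n=3mg+\nu+3$.

*Upper bound.* Let $U$ be a minimum vertex cover. A single vehicle goes to $o$ and serves the customers there at their times. At each time in $U\cup\{0,\nu+1\}$, it makes a round trip from $o$ to the grid. It traverses the string of $\{u,v\}$ at times $u$ and $\nu+1$ if $u\in U$, and at times $0$ and $v$ otherwise. This serves all customers. Since $\mathrm{vc}\le m$, the cost is at most

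$$8m+(\mathrm{vc}+2)(1+2\mu)+2m(1+\mu)\le10m+\mathrm{vc}+4\mu m+3\le15m.$$

*Lower bound.* Two routes cost at least $16m$, so an optimal solution has one route. This route begins and ends with customers at $o$, and its two depot edges cost $8m$.

For $t=0,\dots,\nu+1$, let *trip* $t$ be the part of the route between the customers with windows $t-\frac12$ and $t+\frac12$. The windows on the grid have integer endpoints, so the window of every grid customer served in trip $t$ contains $t$. Let $Z$ be the set of those $t$ for which trip $t$ visits the grid. A trip that visits $j\ge1$ distinct grid points costs at least
$$1+\frac{j-1}g\ge1-\mu+\frac jg.$$

Consider a point of the string of $\{u,v\}$. It is visited in at least two trips, because $[0,u]$ and $[v,\nu+1]$ are disjoint. If $u,v\notin Z$, no trip serves two of its customers, so it is visited in three trips.

Let $e$ be the number of edges with no end in $Z$. Then $|Z|+e\ge\mathrm{vc}$, and the route costs at least

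$$8m+(1-\mu)|Z|+2m+e\ \ge\ 10m+(1-\mu)\,\mathrm{vc}\ \ge\ 10m+\mathrm{vc}-\mu m.\qquad∎$$

**Theorem 3.** *There are constants $\varepsilon_0>0$ and $c'$ such that the following holds for every fixed $d\ge2$. Finding a $(1+\varepsilon_0)$-approximate solution of the unit-demand CVRPTW in $\mathbb R^d$, with arbitrary time windows and no travel times, is NP-hard. Unless ETH fails, it cannot be done in time*
$$2^{O(q^{1-1/d}/\log^{c'}q)}\cdot n^{O(1)}.$$

*Proof.* Apply Lemma 10 with $\mu=\gamma/10$ to the graph in (5), and put $\varepsilon_0=\gamma/100$. Recall that $\mathrm{OPT}\le15m$. If the formula is satisfiable, a $(1+\varepsilon_0)$-approximate solution costs at most $10m+k+0.55\gamma m+3$. Otherwise every solution costs at least $10m+k+0.9\gamma m$. So the approximation decides satisfiability whenever $m$ exceeds a constant, and smaller graphs can be handled directly.

Since $q=n$ and $q^{1-1/d}=\Theta(m)$, the stated running time with $c'=c_0+1$ is $2^{O(m/\log^{c_0+1}m)}=2^{o(M)}$. ∎

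**Corollary 2.** *Fix $d\ge2$ and $\alpha>0$. Consider the CVRPTW in $\mathbb R^d$ with arbitrary time windows, splittable demand, no travel times, and $q\le\log^\alpha n$.*

1. *If $\alpha<d/(d-1)$, the problem has an EPTAS.*
2. *If $\alpha>d/(d-1)$, it has no PTAS unless ETH fails, even for unit demand and at most $q+1$ distinct windows.*

*Proof.* In the first case, the exponent in Theorem 2 is $O_\varepsilon(\log^{\beta}n)$ for some constant $\beta<1$. It is therefore at most $\log n+O_\varepsilon(1)$.

In the second case, add $2^{\lceil q^{1/\alpha}\rceil}$ unit-demand customers with a common window at the depot of the instance from Theorem 3. The optimum does not change, and now $q\le\log^\alpha n$. Since $1/\alpha<1-1/d$, a PTAS would decide satisfiability in time $2^{O(q^{1/\alpha})}=2^{o(M)}$. ∎

The hard instances of part 2 satisfy $\max\{p,q\}\le2^{\log^\delta n}$ for every fixed $\delta>0$ and all large $n$. So, under ETH, the result of [17] cannot be extended to overlapping windows.

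## 8 Conclusion

For the Euclidean CVRPTW with arbitrary windows, splittable demand and no travel times, we gave an approximation scheme whose running time is exponential only in $q^{1-1/d}$, up to logarithmic factors. We also showed that, under ETH, this power of $q$ cannot be lowered. In the plane, this places the limit of polynomial time approximation schemes at capacity about $\log^2n$.

Our bounds leave a polylogarithmic gap in the exponent, so the case $q=\Theta((\log n)^{d/(d-1)})$ remains open. The dependence on $\varepsilon$ is far too large for practical use, and we did not try to optimize it. For non-splittable demand, Theorem 3 and Corollary 1 place the right power of $q$ between $1-1/d$ and $3d+7$ under ETH, and we do not know its value.
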